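# Network-Independent Error Bounds for Auxiliary State-Enabled Resilient Control of Islanded AC Microgrids Under Bounded Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consensus model of secondary control in which bounded false data enter through the Laplacian of an undirected connected graph of distributed generators (DGs). Vaishnav, Jain and Sharma state that a hidden layer with gain $\beta$ limits the error caused by an attack of size $D$ to about $D/\beta$ times a spectral ratio of the network. We show that this fails for time-varying attacks, and we prove stronger bounds for a different linear controller. In each loop, a DG keeps one local auxiliary state and sends one message amplified by $\beta$. No channel is protected. With a constant lead gain, attacks of Euclidean norm at most $D$ leave each DG an ultimate frequency error of at most $6D/\beta$ on every such graph. If the lead gain grows without bound along a common schedule, this error is at most $2D/\beta$ even when every entry of the attack may reach $D$. For attacks of Euclidean norm at most $D$, the Euclidean power-sharing error is then at most $D/\beta$. When some DG is a follower, the last two constants are optimal among all protocols, linear or not, that read only differences of attacked messages, preserve agreement and have the same amplification. No single finite-dimensional linear time-invariant node controller of the diffusive type attains them within a constant factor on all rings.

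**Index Terms.** AC microgrids, auxiliary states, false data injection, resilient control, worst-case error.

## I. Introduction

Secondary control of an islanded microgrid depends on messages between neighboring DGs and is therefore exposed to false data injection (FDI). Gusrialdi, Qu and Simaan [2] proposed to counter bounded injections by coupling the network to a hidden virtual one. Later work developed other virtual-network designs [3], dynamic averaging [4] and event-triggered versions [5]. Vaishnav, Jain and Sharma [1] applied the idea to frequency restoration and active power-sharing. For attacks of Euclidean norm at most $D$, their Theorems 1 and 2 give the ultimate Euclidean error bounds

$$
\epsilon_\omega=\frac{\lambda_{\max}(L)\,D}{\lambda_{\min}(L+G)\sqrt{1+\beta^2}},\qquad 
\epsilon_P=\frac{\lambda_{\max}(L)\,D}{\lambda_2(L)\sqrt{1+\beta^2}},\tag{1}
$$

where $L$ is the Laplacian and $G$ is the pinning matrix. Both spectral ratios are of order $n^2$ on a ring of $n$ DGs with one leader, and the hidden layer must be beyond the attacker's reach.

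Adaptive designs give ultimate boundedness for classes of unbounded attacks [6]. Signum laws cancel bounded additive inputs exactly when the differences between neighbors are authentic [7]. Scale-free adaptive protocols [8] need no knowledge of the graph, but measure accuracy by local disagreement. Errors in the transmitted states themselves were studied for quantized consensus by Frasca et al. [9], whose worst-case bounds grow logarithmically on some graph families. Limits of local feedback under white noise appear in [10]. To our knowledge, none of these works determines the smallest achievable error when all messages are falsified.

Our contributions, for undirected connected graphs and bounded injections entering through $L$, are as follows.

i) We give frequency and power controllers that need no hidden channel and whose error bounds for each DG do not depend on the network (Theorems 1 and 2).

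ii) With an unbounded gain schedule, the error converges to an explicit set. For power-sharing, and for frequency control with one leader, no relative protocol with the same amplification has a smaller one under the attack bounds considered (Theorem 3). Fixed linear time-invariant node controllers lose a factor $\ln n$ or $\sqrt{\ln n}$ on rings, depending on the norm (Theorem 4).

iii) We construct a bounded attack that keeps the frequency error of the controller in [1] from settling below $D/4$ for any $\beta$ (Proposition 1). A change of controller is thus necessary.

The design combines two known ideas: derivative action in the network coupling [11], and slow averaging of a fast process [12].

Section II states the model. Sections III and IV treat frequency and power, Section V proves the lower bounds, Section VI evaluates the results on rings, and Section VII concludes.

### A. Notations, Graph Theory, and Mathematical Preliminaries

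We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\operatorname{dist}$ for Euclidean distance, $\mathbf 1$ for the all-ones vector and $\delta_i$ for the $i$th standard basis vector. The graph is undirected, unweighted and connected, with $n\ge2$ nodes, neighbor sets $\mathcal N_i$ and Laplacian $L=[\ell_{ij}]$.

Let $H=L+G$ with $G=\operatorname{diag}(g_i)$. For frequency control, $g_i=1$ on a nonempty set of leaders and $g_i=0$ on the followers. Then $H$ is positive definite. For power control, $G=0$. In both cases $\mathrm e^{-Ht}$ is entrywise nonnegative.

Let $\lambda$ and $\Lambda$ be the smallest positive and the largest eigenvalues of $H$, and let $\kappa=\Lambda/\lambda$. Since the graph has an edge, $\Lambda\ge2$. We write $H^{-1}$ for the inverse of $H$ on $\mathcal X=\operatorname{range}H$.

**Lemma 1.** *Let $\dot\xi=\alpha(t)(-N\xi+f)$, where $\alpha>0$ is continuous and $N=N^T\succeq\nu I$ with $\nu>0$. Then*

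$$\|\xi(t)\|\le \mathrm e^{-\nu\int_{t_0}^t\alpha}\|\xi(t_0)\|+\nu^{-1}\sup_{[t_0,t]}\|f\|.$$

*If $\int^\infty\alpha=\infty$, then $\limsup\|\xi\|\le\nu^{-1}\limsup\|f\|$.*

This is variation of constants in the time variable $\int\alpha$.

**Lemma 2 (see [13]).** *A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. A positive semialgebraic function on $(0,\mu_0)$ is asymptotic to $a\mu^\rho$ as $\mu\downarrow0$, for some $a>0$ and rational $\rho$.*

### B. Distributed Secondary Droop Control

DG $i$ obeys the droop law $\omega_i=\omega_{o_i}-m_{P_i}P_i$. Put $p_i=m_{P_i}P_i$. As in [1], secondary control assigns $\dot\omega_i$ and $\dot p_i$, and the set point $\omega_{o_i}$ is the integral of their sum. All our results concern this model, which omits the power-flow equations.

## II. System Description and Problem Statement

### A. System Description

Let $x$ stand for $\omega$ or $p$. We use the closed-loop form of [1],

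$$\dot x=\mathcal F^c(x,z)+Ld,\qquad \dot z=\mathcal F^a(x,z),\tag{2}$$

and also allow a scheduled gain in $\mathcal F^c$. The term $Ld$ arises when the message $s_j$ of DG $j$ is replaced by $s_j-d_j$ and each DG sums the differences between its neighbors' corrupted messages and its own. Local data, namely $x_i$, $z_i$ and a leader's reference $\omega^*$, are authentic, as in [1].

**Assumption 1.** Along the closed-loop trajectory, $d(t)$ is measurable and lies in a compact convex set $\mathcal D\subset\mathbb R^n$ that does not depend on the controller gains.

Our controllers do not know $\mathcal D$. The attack may depend on the states, and it need not be continuous or convergent. Two cases matter most:

$$\mathcal B_2=\{d:\|d\|\le D\},\qquad \mathcal B_\infty=\{d:\|d\|_\infty\le D\}.$$

The first is the bound assumed in [1]. The second allows all DGs to be attacked at full amplitude at once.

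### B. Problem Statement

Let $e_\omega=\omega-\omega^*\mathbf 1$ and $e_P=p-\Delta_P\mathbf 1$, where $\Delta_P=\frac1n\sum_ip_i(0)$. We address three problems.

- **(P1)** Bound the ultimate frequency error of each DG independently of the network, without a protected channel.
- **(P2)** Do the same for power-sharing, while conserving $\sum_ip_i$.
- **(P3)** Determine how far these bounds can be lowered.

## III. Distributed Attack Resilient Frequency Control

DG $i$ broadcasts the single number $\beta v_i$, where $\beta>0$, and the closed loop is

$$
\begin{aligned}
v&=z+k(t)(\omega-z),\\
\dot\omega&=-\beta Lv-\beta G(v-\omega^*\mathbf 1)+Ld,\\
\dot z&=\beta(\omega-z).
\end{aligned}\tag{3}
$$

The auxiliary nodes do not communicate. The *lead gain* $k$ is common to all DGs and continuously differentiable, with

$$k\ge2,\qquad 0\le\dot k\le\beta,\qquad k_\infty:=\lim_{t\to\infty}k(t)\in[2,\infty].\tag{4}$$

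Examples are a constant $k\ge 2$ and $k(t)=2+\ln(1+\beta t)$.

**Lemma 3.** *Let $G\ne0$ and $M=H^{-1}L$. Every row of $M$ has 1-norm at most $2$ and Euclidean norm at most $\sqrt2$. Moreover $\|M\|\le\lambda_{\max}(L)/\lambda$. With a single leader $l$, we have $Md=d-d_l\mathbf 1$ and $\|M\|=\sqrt n$.*

*Proof.* We have $M=I-H^{-1}G$. The matrix $H^{-1}G$ is row-stochastic, because $H^{-1}\ge0$ entrywise and $H\mathbf 1=G\mathbf 1$. Each row of $M$ is thus a difference of two probability vectors, which gives the row bounds. The bound on $\|M\|$ is submultiplicativity. With one leader, $H^{-1}G=\mathbf 1\delta_l^T$. Then $\|Md\|^2=\sum_i(d_i-d_l)^2$ is the Laplacian form of a star, whose largest eigenvalue is $n$. ∎

Put $e=e_\omega$, $r=z-\omega^*\mathbf 1$, $q=v-\omega^*\mathbf 1$ and $y=Md/\beta$. Let a prime denote differentiation in $\tau=\beta t$. Since $HM=L$, (3) becomes

$$e'=-H(q-y),\qquad r'=e-r,\qquad q=r+k(e-r).\tag{5}$$

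With $\varepsilon=1/k$, it follows that

$$
\begin{gathered}
e=\varepsilon q+(1-\varepsilon)r,\qquad r'=\varepsilon(q-r),\\
q'=-kH(q-y)-a(q-r),
\end{gathered}\tag{6}
$$

where $a=(k-1-k')/k\in[0,1]$ by (4). Condition (4) also gives $\int^\infty\varepsilon=\infty$.

Lemmas 4–7 concern (5) on $\mathcal X$, with $Hy=Ld/\beta$. They allow $G=0$, so that they also serve Section IV.

**Lemma 4 (Absence of attack).** *If $k$ is constant and $d\equiv0$, then (5) is exponentially stable. In the original time, its time constants are at most $(k+1/\lambda)/\beta$.*

*Proof.* An eigenvalue $\mu>0$ of $H$ contributes the polynomial $s^2+(1+k\mu)s+\mu$. Its roots are real and negative, and the reciprocals of their moduli sum to $k+1/\mu$. ∎

The next theorem solves **(P1)**.

**Theorem 1 (Frequency control in presence of attack).** *Consider (3)–(4) under Assumption 1, with any $\beta>0$ and any initial state.*

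*(a) If $k$ is constant and $\mathcal D=\mathcal B_2$, then*

$$\limsup_{t\to\infty}\|e_\omega\|_\infty\le\frac{6D}{\beta},\qquad
\limsup_{t\to\infty}\|e_\omega\|\le\Big(1+\tfrac12\sqrt{\ln\kappa}+\min\{\sqrt n,\lambda^{-1/2}\}\Big)\frac D\beta .$$

*(b) If $k_\infty\ge2\kappa$, then all states and messages are bounded, and*

$$\limsup_{t\to\infty}\operatorname{dist}\Big(e_\omega,\frac{M\mathcal D}{\beta}\Big)\le\frac{8\kappa}{k_\infty}\max_{d\in\mathcal D}\frac{\|Md\|}{\beta}.\tag{7}$$

*(c) If $k_\infty=\infty$, then $e_\omega$ converges to the set $M\mathcal D/\beta$. In particular,*

$$
\begin{aligned}
\mathcal D=\mathcal B_\infty:&\quad\limsup\|e_\omega\|_\infty\le 2D/\beta;\\
\mathcal D=\mathcal B_2:&\quad\limsup\|e_\omega\|_\infty\le\sqrt2D/\beta,\quad\limsup\|e_\omega\|\le\|M\|D/\beta.
\end{aligned}
$$

*For $\eta\in(0,1]$, any constant $k\ge8\kappa\sqrt n/\eta$ gives these three bounds multiplied by $1+\eta$.*

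The proof uses three further lemmas. The first removes a constant $k$ from the problem by Bochner subordination [14].

**Lemma 5.** *Let $k$ be constant and $\|d\|\le D$. For every $\xi\in\mathbb R^n$, the solution of (5) with zero initial state satisfies*

$$|\xi^Te(\tau)|\le\frac D\beta\int_0^\infty\|L\mathrm e^{-H\sigma}\xi\|\,d\sigma\qquad(\tau\ge0).$$

*Proof.* By (6), the Laplace transforms satisfy $\hat e=\psi\hat q$, where

$$\psi(s)=\varepsilon+(1-\varepsilon)\frac{\varepsilon}{s+\varepsilon},\qquad 
s\psi(s)=\varepsilon s+\varepsilon(1-\varepsilon)\Big(1-\frac{\varepsilon}{s+\varepsilon}\Big).$$

For $s>0$, the transfer matrix from $d/\beta$ to $e$ is therefore

$$\psi\,(s\psi I+H)^{-1}L=\int_0^\infty\psi(s)\,\mathrm e^{-\sigma s\psi(s)}\,\mathrm e^{-H\sigma}L\,d\sigma .$$

The function $\psi$ is the transform of a mixture of a point mass and an exponential distribution. The function $\mathrm e^{-\sigma s\psi(s)}$ is the transform of a compound Poisson distribution shifted by $\varepsilon\sigma$. Their product is thus the transform of a probability measure $\nu_\sigma$ on $[0,\infty)$.

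Since $\mathrm e^{-H\sigma}L$ is integrable, uniqueness of Laplace transforms identifies the impulse response with the measure $\int_0^\infty\mathrm e^{-H\sigma}L\,\nu_\sigma(\cdot)\,d\sigma$. Convolution with $\nu_\sigma$ preserves the bound $\|d\|\le D$, and the claim follows. ∎

**Lemma 6.** *For every node $i$ and every unit vector $\xi$,*

$$\int_0^\infty\|H\mathrm e^{-H\sigma}\delta_i\|\,d\sigma\le5,\tag{8}$$

$$\int_0^\infty\|H\mathrm e^{-H\sigma}\xi\|\,d\sigma\le1+\tfrac12\sqrt{\ln\kappa},\tag{9}$$

$$\int_0^\infty\|G\mathrm e^{-H\sigma}\xi\|\,d\sigma\le\min\{\|\xi\|_1,\lambda^{-1/2}\}.\tag{10}$$

*Proof.* We repeatedly use that $\mu\mapsto\mu\mathrm e^{-\mu\sigma}$ increases up to $\mu=1/\sigma$, where it equals $1/(\mathrm e\sigma)$, and then decreases.

*Proof of (8), times $\sigma\le1$.* Let $h=H_{ii}\ge1$. Then $\|(H-hI)\delta_i\|^2=|\mathcal N_i|\le h$ and $\|H\delta_i\|\le\sqrt2h$. The interval $[0,1/h]$ contributes at most $\sqrt2$.

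Split $\delta_i$ into its spectral components for eigenvalues below $h/2$ and at least $h/2$. The first has norm at most $2/\sqrt h$. On $[1/h,1]$ it contributes at most $2\ln h/(\mathrm e\sqrt h)\le4/\mathrm e^2$. On that interval the second contributes at most

$$\int_{1/h}^{2/h}\frac{d\sigma}{\mathrm e\sigma}+\int_{2/h}^\infty\frac h2\mathrm e^{-h\sigma/2}d\sigma=\frac{1+\ln2}{\mathrm e}.$$

These three contributions total less than $2.6$.

*Proof of (8), times $\sigma\ge1$.* Every $f\in\mathcal X$ satisfies the discrete Agmon inequality

$$\|f\|_\infty^2\le2\|f\|\,(f^THf)^{1/2}.\tag{11}$$

To see this, change the sign of $f$ if necessary and start at a node where $f=\|f\|_\infty$. If $G=0$, follow a simple path to a node where $f\le0$, which exists since $f\perp\mathbf 1$. If $G\neq0$, follow a simple path to a leader and append a node with value $0$. Let $\phi_0,\dots,\phi_m=0$ be the positive parts of $f$ along the path. Cauchy–Schwarz applied to

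$$\phi_0^2=\sum_j(\phi_j-\phi_{j+1})(\phi_j+\phi_{j+1})$$

gives (11).

For $f=H\mathrm e^{-H\sigma}\xi$ with $\|\xi\|=1$, (11) yields

$$|f_i|^2\le\frac2{\mathrm e\sigma}\Big(\frac3{2\mathrm e\sigma}\Big)^{3/2}\le(0.55)^2\sigma^{-5/2}.$$

Maximizing over $\xi$ gives $\|H\mathrm e^{-H\sigma}\delta_i\|\le0.55\,\sigma^{-5/4}$. Hence $[1,\infty)$ contributes at most $2.2$, and (8) follows.

*Proof of (9).* The integrand is at most $\Lambda\mathrm e^{-\Lambda\sigma}$ on $[0,1/\Lambda]$ and at most $\lambda\mathrm e^{-\lambda\sigma}$ on $[1/\lambda,\infty)$. Together these intervals contribute at most $1$. Diagonalizing $H$ gives $\int_0^\infty\sigma\|H\mathrm e^{-H\sigma}\xi\|^2d\sigma\le\frac14$. By Cauchy–Schwarz, $[1/\Lambda,1/\lambda]$ contributes at most $\frac12\sqrt{\ln\kappa}$.

*Proof of (10).* Assume $G\ne0$ and put $u=\mathrm e^{-H\sigma}\xi$. We have $\|Gu\|\le\mathbf 1^TG\mathrm e^{-H\sigma}|\xi|$, whose integral is $\mathbf 1^TGH^{-1}|\xi|=\|\xi\|_1$. Also $\|Gu\|^2\le u^THu$, and

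$$\int_0^\infty\mathrm e^{\lambda\sigma}u^THu\,d\sigma\le\max_{\mu\ge\lambda}\frac{\mu}{2\mu-\lambda}=1.$$

Cauchy–Schwarz now gives the bound $\lambda^{-1/2}$. ∎

The last lemma shows that, for large $k$, the error follows a weighted time average of $y$.

**Lemma 7.** *Let $y$ take values in a compact convex set $\mathcal Y\subset\mathcal X$, and put $Y=\max_{\mathcal Y}\|y\|$. If $k_\infty\ge2\kappa$, then $e$, $r$ and $q$ are bounded, and*

$$\limsup\|q\|\le2\kappa Y,\qquad\limsup\operatorname{dist}(e,\mathcal Y)\le8\kappa Y/k_\infty .$$

*Proof.* Put $\varepsilon_\infty=1/k_\infty$ and $\theta=2\varepsilon_\infty/\lambda$. Then $\theta\le1/\Lambda\le\frac12$.

Choose $\tau_0$ with $2\varepsilon(\tau_0)<\lambda$, and let $S=\sup_{[\tau_0,\tau]}\|q\|$. Apply Lemma 1 to (6), with $\alpha=\varepsilon$ for $r$ and $\alpha=k$ for $q$. This gives $\|r\|\le\|r(\tau_0)\|+S$ on $[\tau_0,\tau]$, and

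$$S\le\|q(\tau_0)\|+\kappa Y+\frac{\varepsilon(\tau_0)}{\lambda}\big(2S+\|r(\tau_0)\|\big).$$

Hence $q$, $r$ and $e$ are bounded. Denote the upper limits of their norms by $\bar q$, $\bar r$ and $\bar e$. Lemma 1 gives $\bar r\le\bar q$ and $\bar q\le\kappa Y+\theta\bar q$, so $\bar q\le2\kappa Y$.

Now set $\rho=r+\varepsilon H^{-1}e$. The variable $q$ cancels from its derivative:

$$\rho'=\varepsilon(q-r)-\varepsilon(q-y)-\varepsilon^2k'H^{-1}e
=\varepsilon\big[y-\rho+\varepsilon(1-k')H^{-1}e\big].$$

Let $w$ solve $w'=\varepsilon(y-w)$ with $w(0)\in\mathcal Y$. It is a weighted average of points of $\mathcal Y$, so it stays in $\mathcal Y$. Since $0\le k'\le1$, Lemma 1 gives $\limsup\|\rho-w\|\le\varepsilon_\infty\bar e/\lambda$. Consequently $\limsup\|r-w\|\le\theta\bar e$.

Let $E=\limsup\|e-w\|$, so that $\bar e\le Y+E$. From $e-w=\varepsilon(q-w)+(1-\varepsilon)(r-w)$ we obtain

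$$E\le\varepsilon_\infty(2\kappa+1)Y+\theta(Y+E).$$

Because $\theta\le\frac12$, $1\le\kappa$ and $2/\lambda\le\kappa$, this gives $E\le2\varepsilon_\infty(2\kappa+1+2/\lambda)Y\le8\kappa\varepsilon_\infty Y$. ∎

*Proof of Theorem 1.* For (a), the free response vanishes by Lemma 4. Substitute $L=H-G$ in Lemma 5. For $\xi=\delta_i$, (8) and (10) give the constant $5+1$. For a general unit vector, (9) and (10) give the Euclidean bound.

Part (b) is Lemma 7 with $\mathcal Y=M\mathcal D/\beta$.

In (c), the right side of (7) is zero, and Lemma 3 gives the three bounds. For constant $k\ge8\kappa\sqrt n/\eta$, that right side is at most $\eta\max_{\mathcal D}\|Md\|_\infty/\beta$. This proves the last assertion in both norms. ∎

**Remark 1.** A large $k$ does not require large messages. Without attack, (6) is a consensus system with nonnegative weights, anchored at zero. If $z(0)=\omega(0)$, every $v_i$ and $\omega_i$ therefore stays in the smallest interval containing $\omega^*$ and the initial frequencies. Under attack, the ultimate bound on $q$ in Lemma 7 does not depend on $k$.

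A large $k$ does slow the transient, and it would amplify noise in the local measurement, which (2) does not model. We claim exponential convergence only for constant $k$. An upper bound on $n$ suffices to choose that constant: (11) applied to an eigenvector gives $\lambda\ge1/(4n^2)$, and $\Lambda\le2n$, so $\kappa\le8n^3$.

**Remark 2.** If a hidden layer is available, a standard disturbance observer [15] can exploit it. Let $k$ be constant and send $\beta v$ over the hidden layer, where it suffers an injection $b$. Suppose that $Ld$ still acts at the plant input. With $u=-\beta Lv-\beta G(v-\omega^*\mathbf 1)+Lb$ and $\gamma>0$, use

$$\dot\zeta=u,\qquad\zeta(0)=\omega(0),\qquad\dot\omega=u-\gamma(\omega-\zeta)+Ld .$$

Then $\omega-\zeta=L\phi$, where $\dot\phi=-\gamma\phi+d$ and $\phi(0)=0$. The loop is thus (3) with attack $b+\dot\phi$. Its transfer matrix is stable and strictly proper, and $\|\phi\|\le\sup\|d\|/\gamma$. So the bounds of Theorem 1 hold for $b$, up to an added term $O(1/\gamma)$. If $d$ converges, then $\dot\phi\to0$ and the added term vanishes.

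## IV. Distributed Attack Resilient Power Control

For power-sharing we use the same law without leaders and with a separate auxiliary state:

$$v=z+k(t)(p-z),\qquad\dot p=-\beta Lv+Ld,\qquad\dot z=\beta(p-z).\tag{12}$$

Here $H=L$, $\mathcal X=\mathbf 1^\perp$, $\kappa=\lambda_{\max}(L)/\lambda_2(L)$ and $M=I-\frac1n\mathbf 1\mathbf 1^T$. The next theorem solves **(P2)**.

**Theorem 2 (Power-sharing control in presence of attack).** *Consider (12) with (4) under Assumption 1, with any $\beta>0$ and any initial state. Then $\sum_ip_i$ is constant, and the following hold.*

*(a) If $k$ is constant and $\mathcal D=\mathcal B_2$, then*

$$\limsup\|e_P\|_\infty\le\frac{5D}\beta,\qquad\limsup\|e_P\|\le\Big(1+\tfrac12\sqrt{\ln\kappa}\Big)\frac D\beta .$$

*(b) If $k_\infty\ge2\kappa$, then all states and messages are bounded, and (7) holds for $e_P$.*

*(c) If $k_\infty=\infty$, then $e_P$ converges to the set $M\mathcal D/\beta$. In particular,*

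$$
\begin{aligned}
\mathcal D=\mathcal B_2:&\quad\limsup\|e_P\|\le D/\beta;\\
\mathcal D=\mathcal B_\infty:&\quad\limsup\|e_P\|_\infty\le2(1-1/n)D/\beta.
\end{aligned}
$$

*For $\eta\in(0,1]$, any constant $k\ge8\kappa\sqrt n/\eta$ gives these two bounds multiplied by $1+\eta$.*

*Proof.* Since $\mathbf 1^TL=0$, the sum is conserved and $e_P=Mp$. The vectors $e=Mp$, $r=Mz$, $q=Mv$ and $y=Md/\beta$ satisfy (5) on $\mathcal X$.

The mean of $z-p$ decays like $\mathrm e^{-\beta t}$, while $k$ grows at most linearly. Hence the means of $z$ and $v$ tend to $\Delta_P$.

Part (a) follows from Lemmas 4 and 5 with (8) and (9). Parts (b) and (c) follow from Lemma 7 as in Theorem 1, because $\|M\|=1$ and every row of $M$ has 1-norm $2(1-1/n)$. ∎

## V. Limits of Resilience: Lower Bounds on the Error

This section addresses **(P3)**. We write $e$ for either error and $M$ for the corresponding matrix.

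### A. The Controller of [1]

Up to the sign of $z$, both error systems in [1] have the form

$$\dot e=-He-\beta Hz+Ld,\qquad\dot z=\beta He-Hz.\tag{13}$$

**Proposition 1.** *On every graph there is an attack $d(t)\in\mathcal B_2$, independent of $\beta$, under which (13) satisfies $\limsup\|e\|\ge D/4$ for all $\beta>0$. If $G=0$, then $D/4$ can be replaced by $D/2$.*

*Proof.* Let $u$ be a unit eigenvector of $H$ for $\Lambda$. Then $\|Lu\|\ge\Lambda-1\ge\Lambda/2$, and $\|Lu\|=\Lambda$ if $G=0$. The transfer function from $u^TLd$ to $u^Te$ is the stable function

$$g(s)=\frac{s+\Lambda}{(s+\Lambda)^2+\beta^2\Lambda^2},\qquad|g(\mathrm i\beta\Lambda)|=\frac1\Lambda\sqrt{\frac{1+\beta^2}{1+4\beta^2}}>\frac1{2\Lambda}.$$

Let $(\nu_j)$ list every positive rational infinitely often, and set

$$d(t)=D\frac{Lu}{\|Lu\|}\cos(\nu_jt),\qquad j^2\le t<(j+1)^2.$$

The state of this mode is bounded and the interval lengths tend to infinity. So $\limsup|u^Te|\ge D\|Lu\|\,|g(\mathrm i\nu)|$ for every positive rational $\nu$. Let $\nu\to\beta\Lambda$. ∎

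Assumption 1 of [1] admits bounded attacks that depend explicitly on time, so (1) fails for large $\beta$. The proof in [1] replaces the attack inside a convolution by a constant vector with the same norm bound, and this step misses the resonance. For attacks that converge to a constant, (1) remains valid.

### B. Arbitrary Relative Protocols

In a *relative protocol*, DG $i$ broadcasts $s_i(t)\in\mathbb R^m$ and runs any deterministic causal algorithm. Its inputs are $x_i$, the reference if it is a leader, and the differences

$$(s_j-d_j)-(s_i-d_i),\qquad j\in\mathcal N_i.$$

Each of the $m$ channels carries its own injection vector in $\mathcal D$. The algorithm may be nonlinear, time-varying and designed for the given graph.

We say that the protocol *preserves agreement with amplification $\beta$* if there are signals $s^c(t)$, $c\in\mathbb R$, with two properties:

1. If $x_i(0)=c$, all differences read by DG $i$ are zero, and $\omega^*=c$ when $i$ is a leader, then $s_i=s^c$ and $x_i(t)\to c$.
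2. $\|s^c(t)-s^{\tilde c}(t)\|_\infty\le\beta|c-\tilde c|$ for all $c$, $\tilde c$ and $t$.

Controllers (3) and (12) with $z(0)=x(0)$ qualify, with $s^c=\beta c$. So does the controller of [1] when both layers are exposed, with $z(0)=0$ and $\beta\ge1$. So do signum laws that exchange $\beta x_i$.

The following proof is an indistinguishability argument, as in the theory of undetectable attacks [16].

**Theorem 3 (Optimality).** *Let $\mathcal D$ be $\mathcal B_2$ or $\mathcal B_\infty$, and consider a relative protocol that preserves agreement with amplification $\beta$. Let $w\in\mathcal D$, with $w$ constant on the leaders in the frequency case. Then some initial state and admissible attack produce a trajectory with $e(t)\to Mw/\beta$.*

*Consequently, the set $M\mathcal D/\beta$ and the bounds for $k_\infty=\infty$ in Theorem 2(c) are optimal in this class on every graph. The same holds for Theorem 1(c) with one leader. The bound $2D/\beta$ for $\mathcal B_\infty$ is optimal whenever there is a follower.*

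*Proof.* Put $x_i(0)=c+w_i/\beta$. In the frequency case, choose $c$ so that the leaders start at $\omega^*$. Inject $d_i=s^{x_i(0)}-s^c$. Each component of $d_i$ has modulus at most $|w_i|$, so the attack is admissible.

Suppose every DG sends $s^{x_i(0)}$. Then all corrupted messages equal $s^c$ and all differences vanish. By property 1, this is a closed-loop trajectory, and $x(t)\to x(0)$.

For power, the limit error is $Mw/\beta$. For frequency, let $w_l$ be the value of $w$ on the leaders. The limit error is $(w-w_l\mathbf 1)/\beta$, which equals $Mw/\beta$ because $H^{-1}Gw=w_l\mathbf 1$. For the last claim, take $w=-D$ on the leaders and $w=D$ on the followers. ∎

### C. Fixed Linear Time-Invariant Controllers

Part (c) of Theorems 1 and 2 uses either a schedule or a constant chosen for the network size. We now show that finite-dimensional linear designs need some such feature. Let every DG run

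$$\dot\chi_i=F\chi_i-B\sum_j\ell_{ij}(C\chi_j-d_j),\qquad x_i=c^T\chi_i,\tag{14}$$

with matrices of any fixed finite size. Assume that $F\chi^*=0$ and $c^T\chi^*=1$ for some $\chi^*$, so that every common value is an equilibrium. In the frequency case, one leader, numbered $0$, adds a term $F_0(\chi_0-\omega^*\chi^*)$.

This class contains (3) and (12) with constant $k$, and the controller of [1] with both layers exposed.

The attack below acts on widely separated modes at separate time scales. This device is familiar from the failure of maximal regularity in the supremum norm [17].

**Theorem 4 (Logarithmic loss of fixed designs).** *Suppose $F-\mu BC$ is Hurwitz for every nonzero Laplacian eigenvalue $\mu$ of every ring. Then there is $c_0>0$, depending on the controller, such that on every sufficiently large ring with $4\mid n$:*

- *some attack with all channels in $\mathcal B_\infty$ gives $\limsup\|e\|_\infty\ge c_0D\ln n$;*
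- *some attack with all channels in $\mathcal B_2$ gives $\limsup\|e\|\ge c_0D\sqrt{\ln n}$.*

*Proof. Step 1: a time scale for each mode.* The set of $\mu>0$ for which $F-\mu BC$ is Hurwitz is semialgebraic and accumulates at $0$. By Lemma 2 it contains an interval $(0,\mu_0)$. For such $\mu$ and for $\sigma\ge0$, define

$$T(\sigma,\mu)=\mu c^T(\sigma I-F+\mu BC)^{-1}BC\chi^*.$$

Since $F\chi^*=0$, we have $T(0,\mu)=1$. In particular $C\chi^*\ne0$. If $\sigma>0$ is not an eigenvalue of $F$, then $T(\sigma,\mu)\to0$ as $\mu\downarrow0$.

Hence, for each $\theta\in(0,1)$, the least positive solution $\sigma_\theta(\mu)$ of $T(\sigma,\mu)=\theta$ exists for small $\mu$ and tends to $0$. It is semialgebraic by the Tarski–Seidenberg theorem, so Lemma 2 assigns it a positive rational exponent.

There are uncountably many levels, so two levels $\theta_1>\theta_2$ share an exponent $\rho$. By continuity of $T$ in $\sigma$, we have $\sigma_{\theta_1}<\sigma_{\theta_2}$. Thus there are $a_1,a_2,\bar\mu>0$ with

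$$J(\mu):=[\sigma_{\theta_1}(\mu),\sigma_{\theta_2}(\mu)]\subset[a_1\mu^\rho,a_2\mu^\rho]\qquad(0<\mu<\bar\mu).$$

*Step 2: choice of modes.* For integers $r\ge0$ with $5^r\le n/4$, set

$$u^{(r)}_i=\sin(2\pi5^ri/n),\qquad\mu^{(r)}=4\sin^2(\pi5^r/n)\le2.$$

These are orthogonal eigenvectors of $L$, of squared norm $n/2$, and their eigenvalues. They satisfy $u_0^{(r)}=0$ and $u^{(r)}_{n/4}=1$.

From $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$ we get $\mu^{(r+1)}\ge10\mu^{(r)}$. Fix an integer $N\ge1$ with $10^{N\rho}>a_2/a_1$. Let $\mathcal R$ consist of the indices $r$ that are divisible by $N$ and satisfy $\mu^{(r)}<\bar\mu$. The intervals $J(\mu^{(r)})$, $r\in\mathcal R$, are disjoint, and $|\mathcal R|\ge N^{-1}\log_5n-O(1)$.

*Step 3: the attack.* For $t\ge0$, put

$$\phi_r(t)=\int_{J(\mu^{(r)})}t\mathrm e^{-\sigma t}d\sigma=\mathrm e^{-\sigma_{\theta_1}(\mu^{(r)})t}-\mathrm e^{-\sigma_{\theta_2}(\mu^{(r)})t}.$$

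These functions are nonnegative, and disjointness gives $\sum_{r\in\mathcal R}\phi_r\le1$. Start at an agreement equilibrium with $e=0$. With $t_j=j^2$, inject

$$d_i(t)=C\chi^*\sum_{r\in\mathcal R}\phi_r(t_{j+1}-t)\,u_i^{(r)},\qquad t_j\le t<t_{j+1}.$$

On each channel, the maximum norm is at most $\|C\chi^*\|_\infty$ and the Euclidean norm is at most $\|C\chi^*\|_\infty\sqrt{n/2}$.

The deviation from equilibrium stays in the span of the chosen modes, where the leader's term vanishes. Each mode is exponentially stable, and $t_{j+1}-t_j\to\infty$. The coefficient of $u^{(r)}$ in $e(t_j)$ therefore tends to

$$\int_0^\infty\mu^{(r)}c^T\mathrm e^{(F-\mu^{(r)}BC)t}BC\chi^*\phi_r(t)\,dt=\theta_1-\theta_2.$$

It follows that

$$e_{n/4}(t_j)\to(\theta_1-\theta_2)|\mathcal R|,\qquad\|e(t_j)\|\to(\theta_1-\theta_2)\sqrt{n|\mathcal R|/2}.$$

Rescaling the attack proves both claims. ∎

Since $\ln\kappa=O(\ln n)$, the Euclidean bound in Theorem 2(a) has the best growth in $n$ available to any controller covered by Theorem 4.

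## VI. Analytical Case Studies

### A. The Four-DG Microgrid

The test system of [1] is a four-node ring in which DG 1 is the leader. The vector $w=(0.71,1,1.1,1)^T$ satisfies $0.18w\le Hw\le0.19w$. Pairing with the positive eigenvector of $H$ gives $0.18\le\lambda\le0.19$.

Take $\beta=100$ and $\mathcal D=\mathcal B_2$. Formula (1) predicts Euclidean errors below $0.223D$ for frequency and $0.02D$ for power. By Proposition 1, the worst-case errors of that controller are at least $0.25D$ and $0.5D$. Controllers (3) and (12) with $k_\infty=\infty$ guarantee $0.02D$ and $0.01D$.

### B. Large Rings

Let $n\ge4$ be even, with one leader and $\mathcal D=\mathcal B_2$. Then $\lambda_{\max}(L)=4$. The first sine mode vanishing at the leader shows that $\lambda\le4\pi^2/n^2$ in both loops. The table lists the coefficient of $D/\sqrt{1+\beta^2}$ stated in (1) and the coefficients of $D/\beta$ proved here.

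| Ultimate error | Stated in [1] | Any constant $k\ge2$ | $k_\infty=\infty$ |
|---|---|---|---|
| Frequency, each DG | at least $n^2/\pi^2$ | $6$ | $\sqrt2$ |
| Frequency, Euclidean | at least $n^2/\pi^2$ | $\sqrt n+O(\sqrt{\ln n})$ | $\sqrt n$ |
| Power, Euclidean | at least $n^2/\pi^2$ | $O(\sqrt{\ln n})$ | $1$ |

Every entry in the last column is optimal in the sense of Theorem 3.

## VII. Conclusion

For bounded injections entering through the Laplacian of an undirected connected graph, one local auxiliary state and one unprotected message per loop give each DG an error bound independent of the network. With an unbounded lead schedule, the error approaches the set $M\mathcal D/\beta$ that constant attacks already produce. For Euclidean and entrywise attack bounds, this set is optimal for power-sharing and for single-leader frequency control, among relative protocols that preserve agreement with the same amplification.

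The lower bounds do not cover digitally encoded or authenticated messages. Independent injections on individual links, measurement noise, delays and the power-flow dynamics remain to be studied.
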